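# Learning Proportional Hazards Models with Dependent Reporting Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

A reporting delay separates an event from the moment at which it enters the data. We study the proportional hazards model when this delay depends in an unknown way on the event time and on a bounded latent frailty, but not otherwise on the covariates. We assume that report times are continuous and that a fraction at least of order $t^\kappa$ of the cohort reports by time $t$. Our estimator replaces the risk-set mean in Cox's score by a polynomial regression on the relative risk. It needs no event dates, delay model, or source cohort.

For a regular bounded continuous design and coefficients bounded away from zero, it gives valid Wald inference and converges at the rate $n^{-1/2}\exp\sqrt{\kappa\gamma\log n}$, up to a power of $\log n$. Here $\gamma$ is an explicit function of the range of the risk score. This rate is minimax to the same accuracy, even if event dates are revealed upon reporting. For a scalar covariate with $m$ levels, the minimax rate is $n^{-(m-1)/(2m-2+\kappa)}$. With event dates, no frailty, covariate-independent censoring, and a rank condition, we recover the rate $n^{-1/2}$ and also estimate the cumulative baseline hazard.

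## 1 Introduction

The proportional hazards model describes how covariates change the risk of an event (Cox, 1972). Its partial likelihood estimates hazard ratios without a model for the baseline hazard or for censoring. It does, however, require knowing who is still at risk.

Reporting delays remove this knowledge, because an individual who has not reported may already have had the event. Existing corrections use information on the ascertainment process (Hu and Tsiatis, 1996; van der Laan and Hubbard, 1998), a parametric delay law (Buchardt et al., 2025), or a validation sample (Oh et al., 2021). Appendix A discusses these and related methods.

Shikuri and Fujisawa (2025) ask how the risk of a new cohort can be evaluated early when reports are delayed. In their setting, the event date is revealed upon reporting, both hazards are parametric, and the event time and the delay are independent given the covariates. They handle short follow-up by transferring parameters from a source cohort. The independence assumption is consequential. In their data examples the event is cancer recurrence and the report is death, and an aggressive tumor may shorten both intervals.

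We ask how accurately hazard ratios can be learned when this dependence is left unspecified. The delay may depend arbitrarily on the event time and on a latent frailty, and events may go unreported forever. In exchange, reporting must be *nondifferential*: it does not depend on the covariates once the event time and the frailty are given. Thus neither model contains the other, although ours includes the simulation model of Shikuri and Fujisawa.

We show that, whatever the reporting mechanism, the hazard of an early report is a rapidly converging power series in the relative risk. Projecting out its leading terms within each risk set gives an estimating equation that extends Cox's score. Suppose that a fraction at least of order $t^\kappa$ reports by time $t$, and that the range of the risk score has length between $R_0>0$ and $R_1>R_0$. Put

$$
r_n=n^{-1/2}\exp\sqrt{\kappa\gamma\log n},\qquad \gamma=\log\coth(R_0/4).
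$$

For bounded frailty and a regular continuous design (Assumptions 1 and 2), we attain the following rates.

| | Report times only | Event dates revealed |
|---|---|---|
| Frailty allowed | $r_n$ | $r_n$ |
| No frailty | $r_n$ | $n^{-1/2}$ |

The three entries $r_n$ are attained and minimax up to powers of $\log n$. The last entry also assumes covariate-independent censoring. Since $r_n=n^{-1/2+o(1)}$, ignorance of the reporting mechanism costs less than any power of $n$. The rate $r_n$ is attained from a follow-up window that shrinks to zero. We also determine the minimax rates for finite designs. Appendix C contains the proofs.

## 2 Standard Proportional Hazards Analysis

The covariate $X\in\mathbb R^d$ has a fixed law $P_X$ with bounded support and nonsingular covariance. The true coefficient $\beta^*$ lies in a compact set $\mathcal B$ with $0\notin\mathcal B$. Write $\phi_\beta(x)=\exp(\beta^\top x)$ and $\phi=\phi_{\beta^*}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2(P_X)$. Empirical and population means are denoted by $P_n$ and $P$.

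We choose the time unit so that administrative censoring occurs at time $1$. For a time $T$ and a censoring time $C$, let

$$
Y=\min\{T,C,1\},\qquad V=\mathbb I(T\le\min\{C,1\}).
$$

The observations $(x_i,y_i,v_i)_{i=1}^n$ are independent copies of $(X,Y,V)$.

If $T$ has proportional hazards, Cox's estimator solves

$$
\sum_{i=1}^n v_i\left(x_i-\frac{\sum_{j:y_j\ge y_i}\phi_\beta(x_j)x_j}{\sum_{j:y_j\ge y_i}\phi_\beta(x_j)}\right)=0. \tag{1}
$$

Each summand is the residual from a weighted regression of the covariates on a constant. We will enlarge this regression.

## 3 Survival Analysis under Dependent Reporting Delays

### 3.1 Problem Setting

Let $T_1$ be the event time, $T_2\in[0,\infty]$ the delay, and $T=T_1+T_2$ the report time. The *undated* observation is $(X,Y,V)$. The *dated* observation also contains $Z=T_1$ when $V=1$, as in Shikuri and Fujisawa (2025). Fix $M\ge1$ and $\kappa\ge1$.

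**Assumption 1.** There is a latent variable $U$, independent of $X$, such that the following hold.

1. For $t\in[0,1]$, $\Pr(T_1>t\mid X,U)=\exp\{-\phi(X)H(t;U)\}$, where $H(\cdot;U)$ is continuous and nondecreasing and $H(t;U)\le Mt$.
2. $T_2$ is independent of $X$ given $(T_1,U)$.
3. $T$ has no atom in $[0,1]$, and $\Pr(T\le t)\ge t^\kappa/M$ for $t\in[0,1]$.
4. $C$ is independent of $(T_1,T_2)$ given $X$, and $\Pr(C\ge1\mid X)\ge1/M$.

The frailty may act differently at different times, and censoring may depend on $X$ in an unknown way. No smoothness is required of the delay law. Condition 3 holds with $\kappa=2$ for a positive piecewise constant baseline hazard and an exponential delay.

Let $\mathcal M$ be the class of these laws. Let $\mathcal M_0$ be the subclass without frailty, in which $H$ does not depend on $U$. Unless stated otherwise, asymptotic statements hold along every sequence of laws in the relevant class, and hence uniformly.

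### 3.2 Estimator Formulation

The report time need not have proportional hazards. It retains the following structure.

**Lemma 1.** *Under Assumption 1, there are an atomless measure $\nu$ with $\nu[0,t]\asymp\Pr(T\le t)$ and power series*

$$
q_y(z)=1+\sum_{k\ge1}q_{y,k}z^k,\qquad |q_{y,k}|\le2(4My)^k,
$$

*such that the hazard measure of $T$ given $X=x$ is $\phi(x)\,q_y(\phi(x))\,\nu(dy)$ whenever $y\le1$ and $4My\phi(x)<1$.*

Choose an order $J\ge1$ and a window $b\in(0,1]$. For each $y$ and $\beta$, let $\hat p_{y,\beta}$ minimize

$$
\sum_{j:y_j\ge y}\phi_\beta(x_j)\,\bigl|x_j-p(\phi_\beta(x_j))\bigr|^2
$$

over $\mathbb R^d$-valued polynomials $p$ of degree less than $J$. With the residual $\hat r_{y,\beta}(x)=x-\hat p_{y,\beta}(\phi_\beta(x))$, define

$$
\zeta(\beta)=\sum_{i:y_i\le b}v_i\,\hat r_{y_i,\beta}(x_i),\qquad
\hat I(\beta)=\sum_{i:y_i\le b}v_i\,\hat r_{y_i,\beta}(x_i)\hat r_{y_i,\beta}(x_i)^\top. \tag{2}
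$$

For $J=1$, $\zeta$ is the score (1) restricted to $[0,b]$. In general, the normal equations remove the first $J$ terms in Lemma 1 exactly, without estimating them.

The pilot estimator is Cox's estimator on the window $[0,n^{-1/(2+\kappa)}]$. Our estimator $\hat\beta$ is the zero of $\zeta$ nearest to the pilot. Both are defined arbitrarily if they do not exist.

The projection also removes information about $\beta^*$. What remains is measured by

$$
D_j(c)=\inf_{\deg p<j}\|c^\top X-p(\phi)\|,\qquad D_j=\min_{|c|=1}D_j(c).
$$

Let $J^*\in\{1,2,\dots,\infty\}$ be the supremum of the $J$ for which

$$
X_1,\dots,X_d,\ 1,\ \phi_\beta,\dots,\phi_\beta^{J-1}
$$

are linearly independent in $L^2(P_X)$ for every $\beta\in\mathcal B$.

For continuous designs, the order of $D_j$ can be computed. Let $[s_-,s_+]$ be the smallest interval supporting $\beta^\top X$, and put

$$
R(\beta)=s_+-s_-,\qquad \gamma(\beta)=\log\coth\{R(\beta)/4\}.
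$$

**Assumption 2.** There are $c_0>0$ and an integer $l\ge1$ such that, for every $\beta\in\mathcal B$, the law of $\beta^\top X$ is at least $c_0\{(s-s_-)(s_+-s)\}^l\,ds$ on $[s_-,s_+]$, and

$$
E\operatorname{Var}(c^\top X\mid\beta^\top X)\ge c_0|c|^2\quad\text{for all }c\perp\beta .
$$

This holds, for example, when $X$ is supported on a convex body and has a density bounded below there.

**Lemma 2.** *Under Assumption 2, uniformly in $j\ge1$ and $c=s\beta^*+c_\perp$ with $c_\perp\perp\beta^*$,*

$$
D_j(c)\asymp|c_\perp|+|s|\,j^{-1}e^{-\gamma(\beta^*)j}.
$$

**Theorem 1.** *Let Assumption 1 hold. Suppose either that $J\le J^*$ is fixed, or that Assumption 2 holds and $J=O(\sqrt{\log n})$. Suppose also that $b^J+(nb^\kappa)^{-1}=O(n^{-\eta})$ for some $\eta>0$. Then, for a constant $L_0$,*

$$
|\hat\beta-\beta^*|=O_p\!\left(\frac{(nb^\kappa)^{-1/2}+(L_0b)^J}{D_J}\right). \tag{3}
$$

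*If in addition $n\Pr(T\le b)(L_0b)^{2J}\to0$, then, with $\hat I=\hat I(\hat\beta)$ and any $c\ne0$,*

$$
(\hat\beta-\beta^*)^\top\hat I(\hat\beta-\beta^*)\xrightarrow{d}\chi^2_d,\qquad
\frac{c^\top(\hat\beta-\beta^*)}{(c^\top\hat I^{-1}c)^{1/2}}\xrightarrow{d}N(0,1). \tag{4}
$$

### 3.3 Minimax Rates

Increasing $J$ reduces the bias in (3), but it also reduces $D_J$. We now show that no estimator avoids this trade-off.

Call $\varepsilon_n$ a *lower bound* if, for some $\lambda>0$,

$$
\liminf_{n\to\infty}\ \inf_{\bar\beta}\ \sup\ \Pr(|\bar\beta-\beta^*|\ge\lambda\varepsilon_n)\ge\tfrac14
$$

holds in both of the following problems, with the infimum taken over all estimators:

- undated observations, with the supremum over $\mathcal M_0$;
- dated observations, with the supremum over $\mathcal M$.

Either problem is at most as hard as the one in Theorem 1. For the lower bounds, $M$ is taken sufficiently large in terms of $(P_X,\mathcal B,\kappa)$.

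**Theorem 2.** *Let $\gamma=\max_{\beta\in\mathcal B}\gamma(\beta)$ and $r_n=n^{-1/2}\exp\sqrt{\kappa\gamma\log n}$.*

*(a) Under Assumptions 1 and 2, take*

$$
J=\Bigl\lceil\sqrt{\kappa\log n/(4\gamma)}\Bigr\rceil,\qquad b=n^{-1/(2J)}/\log n .
$$

*Then $|\hat\beta-\beta^*|=O_p\bigl(r_n(\log n)^{(\kappa+1)/2}\bigr)$, and (4) holds.*

*(b) Suppose that some maximizer $\beta_0$ of $\gamma(\cdot)$ on $\mathcal B$ satisfies $(1+\varepsilon)\beta_0\in\mathcal B$ for all small $\varepsilon>0$. Then $r_n(\log n)^{-(\kappa+1)/2}$ is a lower bound.*

The condition in (b) holds for $\mathcal B=\{\beta:R_0\le R(\beta)\le R_1\}$ with $0<R_0<R_1$. Part (b) does not use Assumption 2, so it rules out uniform root-$n$ estimation over such a set for every bounded design. In the undated problem, it holds even if the baseline hazard is known.

For a finite design, the order of the projection cannot grow.

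**Theorem 3.** *Suppose that $X$ takes finitely many values. Under Assumption 1, the choices $J=J^*$ and $b=n^{-1/(2J^*+\kappa)}$ give*

$$
|\hat\beta-\beta^*|=O_p\bigl(n^{-J^*/(2J^*+\kappa)}\bigr).
$$

*This rate is a lower bound if $X_1,\dots,X_d,1,\phi_{\beta_0},\dots,\phi_{\beta_0}^{J^*}$ are linearly dependent at some interior point $\beta_0$ of $\mathcal B$. In particular, if $X$ is scalar with $m$ values and $\mathcal B$ has an interior point, the minimax rate is $n^{-(m-1)/(2m-2+\kappa)}$.*

For $\kappa=2$, two, three, and four dose levels therefore give the rates $n^{-1/4}$, $n^{-1/3}$, and $n^{-3/8}$.

## 4 Event Dates in the Absence of Frailty

This section treats the remaining case, in which dates are revealed and individuals share a cumulative baseline hazard $H^*$. The dependence of the delay on the event time is still unspecified.

**Assumption 3.** The law belongs to $\mathcal M_0$, $C$ is independent of $(X,T_1,T_2)$, and $J^*\ge2$.

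For a scalar covariate, $J^*\ge2$ means that it takes at least three values.

Put $\omega(x;\beta,u)=\phi_\beta(x)e^{-u\phi_\beta(x)}$ and $\pi(z)=\Pr(V=1\mid T_1=z)$. Then

$$
\Pr(V=1,Z\in dz\mid X=x)=\omega(x;\beta^*,H^*(z))\,\mu(dz),\qquad \mu(dz)=\pi(z)\,dH^*(z). \tag{5}
$$

Conditioning on the event date eliminates $\mu$. Accordingly, let $(\tilde\beta,\tilde H)$ maximize

$$
\sum_{i=1}^n v_i\log\frac{\omega(x_i;\beta,H(z_i))}{\sum_{j=1}^n\omega(x_j;\beta,H(z_i))} \tag{6}
$$

over $\beta\in\mathcal B$ and nondecreasing $H:[0,1]\to[0,M]$. The denominator runs over the whole cohort.

Let $s(x;\beta,u)$ be the residual from the regression of $x\{1-u\phi_\beta(x)\}$ on $(1,\phi_\beta(x))$ under $\omega(x;\beta,u)P_X(dx)$. Define $\hat s$ in the same way from the empirical law of $X$. With $\hat s_i=\hat s(x_i;\tilde\beta,\tilde H(z_i))$, set

$$
\check\beta=\tilde\beta+\Bigl(\sum_iv_i\hat s_i\hat s_i^\top\Bigr)^{-1}\sum_iv_i\hat s_i .
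$$

**Theorem 4.** *Let $\xi=V\,s(X;\beta^*,H^*(Z))$ and $\Sigma=E[\xi\xi^\top]$. Under Assumption 3, $\Sigma^{-1}$ is uniformly bounded,*

$$
\int(\tilde H-H^*)^2\,d\mu=O_p(n^{-2/3}),
$$

*and*

$$
\check\beta-\beta^*=\Sigma^{-1}P_n\bigl(\xi-E[\xi\mid X]\bigr)+o_p(n^{-1/2}).
$$

*Hence $\check\beta$ is uniformly root-$n$ consistent, and it is asymptotically normal under each fixed law.*

Absolute risk is therefore also estimable in $L^2(\mu)$, that is, over the event dates that have a positive chance of being reported. The reporting probability $\pi$ is never modeled.

## 5 Conclusion

Under nondifferential reporting and Assumptions 1 and 2, hazard ratios can be learned at nearly the parametric rate, however the delay depends on the event time and the frailty. The unavoidable loss is determined by the frequency of early reports and the range of the risk score.

The bounds in Theorem 2 differ by a power of $\log n$. The results are asymptotic, and we have not studied the choice of $J$ and $b$ in finite samples. They do not cover direct covariate effects on reporting. Nor do they predict absolute risk beyond the observation window, for which transfer from an older cohort remains useful.

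## References

- Aalen, O. O. (1980). A model for nonparametric regression analysis of counting processes. *Lecture Notes in Statistics* 2, 1–25.
- Andersen, P. K., Borgan, Ø., Gill, R. D., and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.
- Buchardt, K., Furrer, C., and Sandqvist, O. (2025). Estimation for multistate models subject to reporting delays and incomplete event adjudication with application to disability insurance. *Ann. Appl. Statist.* 19, 2782–2802.
- Cox, D. R. (1972). Regression models and life-tables. *J. R. Statist. Soc. B* 34, 187–220.
- Elbers, C., and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econ. Stud.* 49, 403–409.
- Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. *Rev. Econ. Stud.* 61, 607–629.
- Horowitz, J. L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. *Econometrica* 67, 1001–1028.
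- Hu, P., and Tsiatis, A. A. (1996). Estimating the survival distribution when ascertainment of vital status is subject to delay. *Biometrika* 83, 371–380.
- Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* 24, 540–568.
- Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *Ann. Statist.* 24, 1572–1585.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113, 221–253.
- McKeague, I. W., and Sasieni, P. D. (1994). A partly parametric additive risk model. *Biometrika* 81, 501–514.
- Oh, E. J., Shepherd, B. E., Lumley, T., and Shaw, P. A. (2021). Raking and regression calibration: methods to address bias from correlated covariate and time-to-event error. *Statist. Med.* 40, 631–649.
- Rennert, L., and Xie, S. X. (2022). Cox regression model under dependent truncation. *Biometrics* 78, 460–473.
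- Shikuri, Y., and Fujisawa, H. (2025). Learning survival models with right-censored reporting delays. arXiv:2510.04421.
- Vakulenko-Lagun, B., Mandel, M., and Betensky, R. A. (2020). Inverse probability weighting methods for Cox regression with right-truncated data. *Biometrics* 76, 484–495.
- Vakulenko-Lagun, B., Qian, J., Chiou, S. H., and Betensky, R. A. (2019). Nonidentifiability in the presence of factorization for truncated data. *Biometrika* 106, 724–731.
- van der Laan, M. J., and Hubbard, A. E. (1998). Locally efficient estimation of the survival distribution with right-censored data and covariates when collection of data is delayed. *Biometrika* 85, 771–783.
- van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Waterman, R. P., and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1–13.

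## A Related Work

### A.1 Delays and Truncation

Buchardt et al. (2025) allow the delay to depend on the event history through a parametric model. For truncated data, Rennert and Xie (2022) assume independence given the covariates. Vakulenko-Lagun et al. (2020) require positivity or external information. Vakulenko-Lagun et al. (2019) show that factorization in the observable region does not verify the independence needed for estimation. This is a further reason to seek methods that do not require it.

### A.2 Origins of the Techniques

Identifying relative risks from behavior near time zero goes back to Elbers and Ridder (1982). For mixed proportional hazards models without delays, Hahn (1994) found singular information, Ishwaran (1996) studied rates slower than $n^{-1/2}$, and Horowitz (1999) used bias correction near the origin.

Least squares within risk sets comes from additive hazards regression (Aalen, 1980; McKeague and Sasieni, 1994). Removing higher-order nuisance terms by projection follows an idea of Waterman and Lindsay (1996). Our lower bound uses polynomial approximation and moment matching, a device familiar from Lepski et al. (1999). Theorem 4 follows the usual pattern of a cube-root monotone nuisance estimator and an orthogonal score, as in Huang (1996). To our knowledge, the estimator (2) and Theorems 1–4 are new.

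## B Preliminaries

Below, $L$ denotes a constant that may change between occurrences. It depends only on the fixed quantities in the assumptions.

**Polynomials.** Consider intervals in a fixed bounded set whose lengths are bounded below. The Chebyshev and orthonormal Legendre polynomials of degree $k$ on these intervals have monomial coefficients with absolute sum at most $L^{k+1}$. This follows from their three-term recurrences.

**Martingales.** Consider a sequence of stochastic integrals with respect to counting-process martingales with continuous compensators and no common jumps. If the integrands tend uniformly to zero and the terminal predictable covariance tends in probability to the identity, the terminal value is asymptotically standard normal (Andersen et al., 1993, Theorem II.5.1).

**Testing.** If two laws satisfy $n\chi^2(P_1,P_0)\le\log2$, their $n$-fold products are within total variation distance $1/2$. Under one of them, any estimator then errs by at least half the parameter separation with probability at least $1/4$.

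**Empirical processes.** We use van der Vaart and Wellner (1996). For bounded $f$, their Theorem 2.14.1 gives

$$
E\sup_y\bigl|(P_n-P)[\mathbb I(Y\ge y)f(X)]\bigr|\le L\|f\|_\infty n^{-1/2}. \tag{7}
$$

The same order holds for bounded classes that are Lipschitz in a bounded finite-dimensional parameter.

In Section 4, write $\theta=(\beta,H)$ and $\rho(\theta)^2=|\beta-\beta^*|^2+\int(H-H^*)^2d\mu$. Let $f_\theta=Vf(X,Z;\beta,H(Z))$, with $f$ bounded and Lipschitz in its last two arguments. Their Theorem 2.7.5 and Lemma 3.4.2 give

$$
E\sup_{\rho(\theta)\le\delta}\sqrt n\,|(P_n-P)(f_\theta-f_{\theta^*})|\le L(\delta^{1/2}+\delta^{-1}n^{-1/2}). \tag{8}
$$

Suppose also that $P(f_\theta-f_{\theta^*})\le-\rho(\theta)^2/L$ for all $\theta$, and that $P_nf_{\tilde\theta}\ge P_nf_{\theta^*}-O_p(\varepsilon_n^2)$ with $\varepsilon_n\ge n^{-1/3}$. Their rate theorem (Theorem 3.4.1) then gives $\rho(\tilde\theta)=O_p(\varepsilon_n)$.

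## C Proofs

### C.1 Proof of Lemma 1

Let $\Pi(dy\mid t,u)$ be the law of $T$ given $(T_1,U)=(t,u)$. Restrict the measure $P_U(du)H(dt;u)\Pi(dy\mid t,u)$ to $y\le1$, and take its image under $(u,t,y)\mapsto(H(t;u),y)$. Disintegrate this image as $m_y(dh)\nu(dy)$, where each $m_y$ is a probability measure.

Since $t\le y$, the measure $m_y$ is supported on $[0,My]$, and $\nu[0,y]\le EH(y;U)\le My$. Conditions 1 and 2 give

$$
\Pr(T\in dy\mid X=x)=\phi(x)A_y(\phi(x))\,\nu(dy),\qquad A_y(z)=\int e^{-zh}m_y(dh).
$$

The factor $\phi A_y(\phi)$ is bounded above and away from zero. This proves the claims about $\nu$.

The hazard has the stated form with

$$
q_y(z)=\frac{A_y(z)}{1-z\int_0^yA_t(z)\,\nu(dt)} .
$$

For complex $|z|\le1/(4My)$, the numerator has modulus at most $e^{1/4}$, and the denominator has modulus at least $1-e^{1/4}/4$. Thus $q_y$ is analytic and bounded by $2$ on this disc, and $q_y(0)=1$. Cauchy's estimates complete the proof. ∎

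### C.2 Proof of Lemma 2

Put $\varrho=e^{-\gamma(\beta^*)}=\tanh\{R(\beta^*)/4\}$. Since $(1+\varrho)^2/(1-\varrho)^2=e^{R(\beta^*)}$, the range of $\phi$ is parameterized by

$$
\phi=a_0|1+\varrho e^{i\vartheta}|^2,\qquad 0\le\vartheta\le\pi, \tag{9}
$$

for some $a_0>0$. Polynomials in $\phi$ are cosine polynomials in $\vartheta$ of the same degree. Moreover,

$$
\log\phi=\log a_0+2\sum_{k\ge1}(-1)^{k+1}\cos(k\vartheta)\int_0^\varrho t^{k-1}dt .
$$

Truncating this series gives $D_j(\beta^*)\le L\varrho^j/j$.

By Assumption 2, the law of $\vartheta$ is at least $L^{-1}\sin^{4l}\vartheta\,d\vartheta$. Hence $\|\log\phi-p(\phi)\|$ is at least $L^{-1}$ times the modulus of any Fourier coefficient of $\{\log\phi-p(\phi)\}\sin^{2l}\vartheta$. If $\deg p<j$, the coefficient at frequency $j+2l$ does not involve $p$. Expanding $\sin^{2l}\vartheta=(-4)^{-l}(e^{i\vartheta}-e^{-i\vartheta})^{2l}$ shows that its modulus is

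$$
4^{-l}\int_0^\varrho t^{j-1}(1-t^2)^{2l}dt\ge\varrho^j/(Lj).
$$

Therefore $D_j(\beta^*)\asymp\varrho^j/j$.

Finally, $D_j(\cdot)$ is a seminorm and $D_j(c_\perp)\le L|c_\perp|$. The conditional variance bound gives $D_j(c)\ge\sqrt{c_0}\,|c_\perp|$. Both claimed inequalities now follow from the triangle inequality. ∎

### C.3 Proof of Theorem 1

**Population quantities.** In both cases of the theorem, the Gram matrix of $1,\phi,\dots,\phi^{J-1}$ has smallest eigenvalue at least $L^{-J}$, and

$$
D_J\ge L^{-J},\qquad D_j(c)\le LD_{j+1}(c)\quad(1\le j<J). \tag{10}
$$

For fixed $J\le J^*$, these facts follow from compactness of $\mathcal B$. Under Assumption 2, (10) follows from Lemma 2. The Gram bound then follows by a Legendre expansion on the middle half of the range of $\phi$.

Note that $b\to0$ and $L^J=n^{o(1)}$. Put $N=n\nu[0,b]\ge nb^\kappa/L$. Fix $0<\alpha<\min\{\eta/2,1/(2+\kappa)\}$, and let $\mathcal N$ be the ball of radius $n^{-\alpha}$ around $\beta^*$.

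Define $\langle f,g\rangle_y=E[\mathbb I(Y\ge y)\phi fg]$ for functions of $X$. By Assumption 1, the corresponding norms are uniformly equivalent to $\|\cdot\|$. Let $r_{y,\beta}$ be the population version of $\hat r_{y,\beta}$, computed with the weight $\mathbb I(Y\ge y)\phi_\beta$ under the true law. Write $r_y$ and $\dot r_y$ for its value and Jacobian at $\beta^*$, and set

$$
I=n\int_0^b\langle r_y,r_y^\top\rangle_y\,\nu(dy).
$$

Then

$$
c^\top Ic\asymp ND_J(c)^2\ge NL^{-J}|c|^2. \tag{11}
$$

**Empirical approximation.** The regression is determined by the empirical Gram matrix of $(X,1,\phi_\beta,\dots,\phi_\beta^{J-1})$ with weight $\mathbb I(Y\ge y)\phi_\beta$. Its entries and their first two $\beta$-derivatives are averages of functions bounded by $L^J$.

Apply (7) at $\beta^*$ and the mean value theorem on $\mathcal N$. The entries and their first derivatives differ from their population values at $\beta^*$ by $O_p(L^Jn^{-\alpha})$, uniformly in $y$ and $\beta\in\mathcal N$. The inverse of the population polynomial block has norm at most $L^J$. Consequently, uniformly also in $x$,

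$$
\begin{gathered}
|\hat r_{y,\beta}-r_y|+|\partial_\beta\hat r_{y,\beta}-\dot r_y|=O_p(L^Jn^{-\alpha}),\qquad |r_y|+|\dot r_y|\le L^J,\\
P_n[\mathbb I(Y\ge y)\phi\,\hat r_{y,\beta^*}\hat r_{y,\beta^*}^\top]=\langle r_y,r_y^\top\rangle_y+O_p(L^Jn^{-\alpha}).
\end{gathered} \tag{12}
$$

**The Jacobian.** By Lemma 1, a sum $\sum_{i:y_i\le b}v_if_{y_i}(x_i)$ has mean $n\int_0^b\langle f_y,q_y(\phi)\rangle_y\,\nu(dy)$ and variance at most $LN\|f\|_\infty^2$. Thus, uniformly on $\mathcal N$,

$$
\partial_\beta\zeta(\beta)=n\int_0^b\langle\dot r_y,q_y(\phi)\rangle_y\,\nu(dy)+O_p\bigl(L^J(Nn^{-\alpha}+\sqrt N)\bigr).
$$

For $0\le k<J$, differentiating the normal equation $E[\mathbb I(Y\ge y)\phi_\beta^{k+1}r_{y,\beta}]=0$ gives

$$
\langle\dot r_y,\phi^k\rangle_y=-(k+1)\langle r_y,X^\top\phi^k\rangle_y .
$$

The term $k=0$ therefore contributes $-I$ to the Jacobian.

For $1\le k<J$, the residual $r_y$ is orthogonal to $p(\phi)\phi^k$ whenever $\deg p<J-k$. By (10), for all $a,c\in\mathbb R^d$,

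$$
|\langle a^\top r_y,c^\top X\phi^k\rangle_y|\le L^kD_J(a)D_{J-k}(c)\le L^{2k}D_J(a)D_J(c).
$$

Since $|q_{y,k}|\le(Lb)^k$, these terms together contribute $O(bND_J(a)D_J(c))$ to $a^\top\partial_\beta\zeta\,c$. The terms $k\ge J$ contribute $O(N(Lb)^J)$ in matrix norm. By (11), in operator norm,

$$
\sup_{\beta\in\mathcal N}\bigl|I^{-1/2}\partial_\beta\zeta(\beta)I^{-1/2}+\mathrm{Id}\bigr|=o_p(1). \tag{13}
$$

The same mean and variance calculation, with $q_y(\phi)=1+O(b)$, gives

$$
\sup_{\beta\in\mathcal N}\bigl|I^{-1/2}\hat I(\beta)I^{-1/2}-\mathrm{Id}\bigr|=o_p(1). \tag{14}
$$

**The score.** The processes $\mathbb I(y_i\ge y)\hat r_{y,\beta^*}(x_i)$ are predictable. By (12), truncating them at $L^J$ changes nothing with probability tending to one. Hence $\zeta(\beta^*)$ is a martingale integral plus

$$
n\int_0^bP_n[\mathbb I(Y\ge y)\phi\,q_y(\phi)\,\hat r_{y,\beta^*}]\,\nu(dy).
$$

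The empirical normal equations remove all terms of $q_y$ of degree less than $J$. This compensator is therefore $O_p(N(Lb)^J)$.

After multiplication by $I^{-1/2}$, the martingale has integrands of order $L^J/\sqrt N\to0$. By (12), its predictable covariance tends to the identity. Thus, for some $L_0$,

$$
I^{-1/2}\zeta(\beta^*)=G_n+O_p\bigl(\sqrt N(L_0b)^J\bigr),\qquad G_n\xrightarrow{d}N(0,\mathrm{Id}). \tag{15}
$$

**The root.** By (13), the map $\Phi(h)=h+I^{-1/2}\zeta(\beta^*+I^{-1/2}h)$ has Lipschitz constant $o_p(1)$ on the ellipsoid corresponding to $\mathcal N$. This ellipsoid contains the centered ball of radius $n^{-\alpha}\sqrt NL^{-J}$. By (15), $|\Phi(0)|$ is of smaller order than this radius.

The contraction theorem shows that, with probability tending to one, $\zeta$ has exactly one zero $\beta^\circ$ in $\mathcal N$. It satisfies

$$
I^{1/2}(\beta^\circ-\beta^*)=\Phi(0)+o_p(|\Phi(0)|).
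$$

Together with (11), (14), and (15), this proves (3) and (4) for $\beta^\circ$.

Apply this conclusion first with $J=1$ and $b=n^{-1/(2+\kappa)}$. In that case $\zeta$ is the gradient of a concave function, and its Jacobian at the zero is negative definite. The zero is therefore globally unique, so the pilot has error $O_p(n^{-1/(2+\kappa)})$.

For general $J$, both the pilot and $\beta^\circ$ are within $o_p(n^{-\alpha})$ of $\beta^*$, while all other zeros lie outside $\mathcal N$. Hence $\hat\beta=\beta^\circ$ with probability tending to one. ∎

### C.4 Proof of Theorem 2

**Part (a).** We have $(L_0b)^J=o(n^{-1/2})$ and $nb^\kappa=n^{1-o(1)}$, so all conditions of Theorem 1 hold. By Lemma 2, the bound in (3) is at most

$$
Ln^{-1/2}(\log n)^{\kappa/2}\,J\exp\Bigl(\gamma J+\frac{\kappa\log n}{4J}\Bigr).
$$

The exponent is at most $\sqrt{\kappa\gamma\log n}+\gamma$, which proves (a).

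**Part (b): a family of report laws.** Let $w_y(s)$ be measurable on $(0,1]\times[1/2,1]$ with $|w|\le1/2$. Consider the report density

$$
k_{\beta,w}(y\mid x)=\tfrac14y^{\kappa-1}\phi_\beta(x)\int_{1/2}^1e^{-\phi_\beta(x)ys}\{1+w_y(s)\}\,ds,\qquad 0<y\le1. \tag{16}
$$

It arises from each of the following two mechanisms.

- *No frailty.* Take $H(t)=t$. Given $T_1=t$, let $T$ have density $\frac14y^{\kappa-2}\{1+w_y(t/y)\}$ on $t\le y\le\min\{2t,1\}$. The total mass is at most $\frac38\log2<1$. Place the remaining mass at infinity.
- *Frailty.* Take $U$ uniform on $[1/2,1]$ and $H(t;U)=Ut$. An event at $y\le1$ is reported immediately with probability $y^{\kappa-1}\{1+w_y(U)\}/(8U)\le3/8$. All other events are never reported.

With $C=1$ and $M$ large, both satisfy Assumption 1. In the second mechanism $Z=Y$ whenever $V=1$, so dates add no information. It therefore suffices to prove the bound for the family (16).

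In the rest of the proof, write $\phi=\phi_{\beta_0}$, and let $[\phi_-,\phi_+]$ be the smallest interval supporting it. Let $P_0$ correspond to $(\beta_0,w)$ and $P_1$ to $(\beta_1,0)$. Put $A(z)=\int_{1/2}^1e^{-zs}ds$, and suppose that

$$
(\phi_{\beta_1}/\phi)A(y\phi_{\beta_1})-A(y\phi)=f_y(\phi)
$$

for some function $f_y$. The densities (16) are of order $y^{\kappa-1}$, and the probability of no report is bounded below. The Cauchy–Schwarz inequality handles the latter outcome, so

$$
\chi^2(P_1,P_0)\le L\int_0^1y^{\kappa-1}\Bigl\|f_y(\phi)-\int_{1/2}^1e^{-\phi ys}w_y(s)\,ds\Bigr\|^2dy. \tag{17}
$$

**Polynomial approximation.** Take $\beta_1=(1+\varepsilon)\beta_0$, so that

$$
f_y(z)=z^\varepsilon A(yz^{1+\varepsilon})-A(yz).
$$

This function is analytic for $\operatorname{Re}z>0$. On bounded subsets of that half-plane, $|f_y(z)|\le L\varepsilon|\log z|$, uniformly in $y$.

Put $\varrho=e^{-\gamma}$ and, as in (9), substitute $z=a_0(1+\varrho u)(1+\varrho/u)$. The annulus $\varrho<|u|<1/\varrho$ maps into a bounded subset of the right half-plane. The means of $|\log z|$ over the centered circles in this annulus are uniformly bounded. Cauchy's formula therefore bounds the $k$th Chebyshev coefficient of $f_y$ on $[\phi_-,\phi_+]$ by $L\varepsilon\varrho^k$.

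For $j\ge1$, truncation gives a polynomial $p(z)=\sum_{k<j}p_kz^k$ with

$$
\sup_{[\phi_-,\phi_+]}|f_y-p|\le L\varepsilon\varrho^j,\qquad |p_k|\le\varepsilon L^j .
$$

**Moment matching.** Let $w_y$ be the polynomial of degree less than $2j$ such that

$$
\int_{1/2}^1s^kw_y(s)\,ds=
\begin{cases}
p_k\,k!\,(-y)^{-k},&0\le k<j,\\
0,&j\le k<2j.
\end{cases}
$$

Its Legendre expansion gives $\|w_y\|_\infty\le\varepsilon(L_1j/y)^j$ for a constant $L_1\ge1$.

Expand $e^{-zys}$ through degree $2j-1$. For $z\in[\phi_-,\phi_+]$,

$$
\Bigl|\int_{1/2}^1e^{-zys}w_y(s)\,ds-p(z)\Bigr|
\le\|w_y\|_\infty\frac{(\phi_+y)^{2j}}{(2j)!}\le\varepsilon(L/j)^j .
$$

Since $\sup_j(L/(j\varrho))^j<\infty$, the norm in (17) is at most $L\varepsilon\varrho^j$. This bound also holds for $j=0$ with $w_y=0$.

**Choice of the degree.** Put $\ell=\log(1/\varepsilon)$ and $\sigma=\log(L_1\ell/y)$. At report time $y$, use

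$$
j=\lfloor(\ell-\log2)/\sigma\rfloor .
$$

For small $\varepsilon$, we have $\ell/\sigma-2\le j\le\ell$ and $\|w_y\|_\infty\le\varepsilon e^{\sigma j}\le1/2$. The construction is measurable in $y$. Changing variables in (17) gives

$$
\chi^2(P_1,P_0)\le L\varepsilon^2\ell^\kappa\int_0^\infty e^{-\kappa\sigma-2\gamma\ell/\sigma}d\sigma
\le L\varepsilon^2\ell^{\kappa+1}e^{-2\sqrt{2\kappa\gamma\ell}}.
$$

For the last step, use the arithmetic–geometric mean inequality on $\sigma\le\ell$, and bound the remaining integral by $e^{-\kappa\ell}$.

Take $\varepsilon=\lambda r_n(\log n)^{-(\kappa+1)/2}$ with $0<\lambda\le1$. For large $n$, we have $\ell\le\log n$ and $2\ell\ge\log n-2\sqrt{\kappa\gamma\log n}$. Hence

$$
\sqrt{2\kappa\gamma\ell}\ge\sqrt{\kappa\gamma\log n}-2\kappa\gamma,
$$

and $n\chi^2(P_1,P_0)\le L\lambda^2$. For small $\lambda$, the testing bound proves (b). ∎

### C.5 Proof of Theorem 3

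Write $J=J^*$, which is finite, and $b=n^{-1/(2J+\kappa)}$. The upper bound follows from Theorem 1.

For the lower bound, use the notation of Appendix C.4. There is a nontrivial relation $c^\top X=p_0(\phi)$ with $\deg p_0\le J$. Here $c\ne0$. Otherwise $\phi$ would take at most $J$ values, and $\beta_0^\top X$ would be a polynomial in $\phi$ of degree less than $J$. This would contradict the definition of $J^*$.

Set $\beta_1=\beta_0+\varepsilon c$ with $\varepsilon=\lambda b^J$ and $0<\lambda\le1$. Then (17) holds with

$$
f_y(z)=e^{\varepsilon p_0(z)}A\bigl(yze^{\varepsilon p_0(z)}\bigr)-A(yz).
$$

Let $\varphi_1,\dots,\varphi_K$ be the distinct values of $\phi$. For $y\ge b$ and complex $|u|\le2\phi_+$, we have $|\varepsilon p_0(u/y)|\le L\lambda$, so $|f_y(u/y)|\le L\lambda$. By Cauchy's estimates, the divided differences of $u\mapsto f_y(u/y)$ at $y\varphi_1,\dots,y\varphi_i$ are at most $L\lambda$ for $i\le K$.

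Let $g_{i,y}(s)$ be the corresponding divided differences of $u\mapsto e^{-us}$. They extend continuously to $y=0$, where $g_{i,0}(s)=(-s)^{i-1}/(i-1)!$. For every $y\in[0,1]$, they are linearly independent on $[1/2,1]$. Their Gram matrices therefore have uniformly bounded inverses.

For $y\ge b$, choose $w_y$ in their span so that $\int g_{i,y}w_y$ equals the $i$th divided difference of $f_y(u/y)$ for every $i$. Then $\|w_y\|_\infty\le L\lambda\le1/2$ for small $\lambda$. Equal divided differences imply equal values at the nodes, so the norm in (17) vanishes.

For $y<b$, take $w_y=0$. The norm is then at most $L\varepsilon$. Thus

$$
n\chi^2(P_1,P_0)\le Ln\varepsilon^2b^\kappa=L\lambda^2,
$$

and the testing bound applies.

Finally, let $X$ be scalar with $m$ values. By Rolle's theorem, $\log z-p(z)$ has at most $m-1$ positive zeros when $\deg p\le m-2$. Hence $X,1,\phi_\beta,\dots,\phi_\beta^{m-2}$ form a basis of $L^2(P_X)$ for every $\beta\ne0$. It follows that $J^*=m-1$ and that the required dependence holds at every $\beta$. ∎

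### C.6 Proof of Theorem 4

**Separation.** The image of $\mu$ under $H^*$ has density at most one on $[0,M]$. Its mass is bounded below, because $\Pr(V=1)\ge M^{-2}$. The Gram matrix of $(1,H^*)$ under $\mu$ is therefore uniformly positive definite. For $f,g\in L^2(P_X)$, this gives

$$
\int\|f+H^*(z)g\|^2\,\mu(dz)\ge\|f\|^2/L. \tag{18}
$$

Put $p_{\beta,u}=\omega(\cdot;\beta,u)/P\omega(\cdot;\beta,u)$ and $f_\theta=V\log p_{\beta,H(Z)}(X)$. By (5), $p_{\beta^*,H^*(z)}$ is the density of $X$ relative to $P_X$, given $V=1$ and $Z=z$.

All these densities have uniformly bounded logarithms. Their Kullback–Leibler divergences therefore dominate a constant times the squared $L^2(P_X)$ distance between the logarithms. Hence

$$
P(f_{\theta^*}-f_\theta)\ge L^{-1}\int\operatorname{Var}\bigl\{(\beta-\beta^*)^\top X-H(z)\phi_\beta+H^*(z)\phi\bigr\}\,\mu(dz).
$$

Project the expression in braces onto the orthogonal complement of $\operatorname{span}(1,\phi_\beta)$. By (18), $J^*\ge2$, and compactness, the integral is at least $|\beta-\beta^*|^2/L$.

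The standard deviation of the same expression is also at least $|H(z)-H^*(z)|/L-L|\beta-\beta^*|$. Combining the two bounds gives

$$
P(f_{\theta^*}-f_\theta)\ge\rho(\theta)^2/L.
$$

Similarly, applying (18) to the residuals of $c^\top X$ and $-c^\top X\phi$ on $(1,\phi)$ gives $c^\top\Sigma c\ge D_2(c)^2/L$. Thus $\Sigma^{-1}$ is uniformly bounded.

**The initial rate.** Up to a term free of $\theta$, the criterion (6) divided by $n$ is

$$
P_nf_\theta-P_n[Ve_n(\beta,H(Z))],\qquad e_n(\beta,u)=\log\frac{P_n\omega(\cdot;\beta,u)}{P\omega(\cdot;\beta,u)} .
$$

The gradient of $e_n$ is uniformly $O_p(n^{-1/2})$. By (8), $P_n[V|H-H^*|(Z)]\le L\rho(\theta)+O_p(n^{-1/2})$ uniformly in $\theta$. Therefore

$$
P_nf_{\tilde\theta}\ge P_nf_{\theta^*}-O_p(n^{-1/2})\{\rho(\tilde\theta)+n^{-1/2}\}.
$$

Since $\rho$ is bounded, the rate theorem first gives $\rho(\tilde\theta)=O_p(n^{-1/4})$. The deficit in the last display is then $O_p(n^{-3/4})$. A second application gives $\rho(\tilde\theta)=O_p(n^{-1/3})$, which proves the first claim.

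**The correction.** The identity $P[\omega s]=0$ holds for all $(\beta,u)$, and

$$
\partial_\beta\omega=\omega X^\top(1-u\phi_\beta),\qquad \partial_u\omega=-\omega\phi_\beta .
$$

Differentiate this identity and use the normal equations for $s$. At $(\beta^*,u^*)$, the map $(\beta,u)\mapsto P[\omega(\cdot;\beta^*,u^*)s(\cdot;\beta,u)]$ has derivative $-P[\omega ss^\top]$ in $\beta$ and zero in $u$. Its second derivatives are bounded. Integrating against $\mu$, and using (8) and $\rho(\tilde\theta)^2=o_p(n^{-1/2})$, we obtain

$$
P_n[Vs(X;\tilde\beta,\tilde H(Z))]=P_n\xi-\Sigma(\tilde\beta-\beta^*)+o_p(n^{-1/2}). \tag{19}
$$

It remains to replace $s$ by $\hat s$. With $\psi=(1,\phi_\beta)^\top$,

$$
s-\hat s=B_n(\beta,u)\psi,\qquad B_n=P_n[\omega s\psi^\top]\,\bigl(P_n[\omega\psi\psi^\top]\bigr)^{-1}.
$$

Because $P[\omega s\psi^\top]$ vanishes identically, $B_n$ and its gradient are uniformly $O_p(n^{-1/2})$.

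In $P_n[VB_n\psi]$, we may therefore replace $\tilde\theta$ by $\theta^*$ at a cost of $o_p(n^{-1/2})$. We may then replace the outer $P_n$ by $P$ at the same cost, since bounded Lipschitz functions on $[0,M]$ form a totally bounded class in the supremum norm. The vector $P[\omega\psi]$ is the first column of $P[\omega\psi\psi^\top]$. By (5), the resulting expression is

$$
\int P_n[(\omega s)(\cdot;\beta^*,H^*(z))]\,\mu(dz)+o_p(n^{-1/2})=P_nE[\xi\mid X]+o_p(n^{-1/2}).
$$

Subtract this from (19), and note that $n^{-1}\sum_iv_i\hat s_i\hat s_i^\top=\Sigma+o_p(1)$. This proves the expansion of $\check\beta$. Its summands are bounded and centered, which gives the remaining conclusions. ∎
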